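\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\numberwithin{equation}{section}

\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Generalized traveling salesman problem across dense cities: the exact constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Place square cities on a regular grid, scatter $n$ independent nodes among $N$ of them, and consider the shortest cycle that contains one node of each occupied city. Take the period of the grid as the unit of length and let $s$ be the intercity distance. Suppose that the node density is bounded above and below, that the cities form a connected set with $o(N)$ boundary cities, and that $n/N\to\infty$. We prove that the length per city is asymptotic to an explicit function $\lambda(s)$. This function is given by three different formulas, with transitions at $s\approx0.0746$ and $s\approx0.0929$. The main step is deterministic: every curve that meets $N$ cities has length at least $\lambda(s)N-5$. For the full grid, a continuous density, a fixed $s$ other than the transition points and $n/N^2\to0$, we also determine the second term of the length.

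\vspace{0.1in}\noindent\textbf{Key words:} Generalized traveling salesman problem, dense cities, periodic minimizers.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 60D05, 90C27; Secondary: 52C05, 60F25.
\end{abstract}

\section{Introduction}

The Traveling Salesman Problem (TSP) asks for the shortest cycle through a given set of nodes. In the \emph{generalized} TSP the nodes come in clusters, and the cycle has to contain one node of each cluster. A continuous relative is the TSP with neighborhoods of Arkin and Hassin (1994), in which the cycle has to meet each of several regions.

Beardwood et al (1959) proved that the shortest cycle through $n$ uniform nodes in the unit square has length asymptotic to $\beta\sqrt n$. The constant is still unknown; Dong and Cao (2026) show that $0.6421\le\beta\le0.8810$. Ganesan (2018) introduced a model in which the nodes are confined to small square cities on a grid, and studied the order and the concentration of the length of the shortest cycle through all of them. The nodes of that model already come in clusters. It is therefore natural to ask how far the salesman has to travel if one customer in each city is enough.

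Work on clusters of this kind has mostly been algorithmic. Bhattacharya et al (2015) give approximation algorithms for the generalized TSP when the clusters are the cells of a grid, and Dumitrescu and Mitchell (2003) do so for the TSP with disks and other neighborhoods. Such analyses use lower bounds that are linear in the number of regions, but do not need the best constant. Carlsson et al (2016) bound the generalized TSP when the nodes of every cluster are scattered over the whole square. Covering routes in the rectilinear metric are studied by Zeng et al (2019) and in the preprint \cite{cover}. Arkhipov and Mendo (2023) determine exactly how many open tiles of a grid a \emph{line segment} of given length can meet.

In this paper we find the best constant for arbitrary curves and for every ratio of the intercity distance to the city size. To our knowledge it was not known for any ratio. We use it to obtain the leading term of the generalized TSP across dense cities and, under further assumptions, the next term.

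\subsection*{Model Description}
\subsubsection*{Structure of the cities}
We use the model of Ganesan (2018). The unit square $S$ carries a regular array of closed $r_n\times r_n$ squares, called cities, with gaps of width $s_n>0$. The period is $\ell_n=r_n+s_n$, and $(1-r_n)/\ell_n$ is an integer. Put
\[
s=\frac{s_n}{\ell_n},\qquad r=\frac{r_n}{\ell_n}=1-s.
\]
After a translation and a dilation by $1/\ell_n$, the cities are among the squares
\[
Q_z=z+[0,r]^2,\qquad z\in\mathbb Z^2.
\]
Two cities are \emph{adjacent} if their labels are neighbours in $\mathbb Z^2$.

Let
\[
d=\sqrt{r^2+s^2},\qquad D=\sqrt{r^2+(1+s)^2}=\sqrt{2+2s^2}.
\]
Let $s_-\approx0.0746$ be the solution in $(0,\frac12)$ of $s+3d+6\sqrt2=8D$, and let $s_+\approx0.0929$ be the solution in $(0,\frac12)$ of $s+3d=2\sqrt2$. Define
\begin{equation}\label{lam}
\lambda(s)=\begin{cases}
\lambda_{\sB}:=(s+D)/3, & 0\le s\le s_-,\\[2pt]
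\lambda_{\sC}:=(3s+d+2\sqrt2)/8, & s_-\le s\le s_+,\\[2pt]
\lambda_{\sA}:=(s+d)/2, & s_+\le s<1.
\end{cases}
\end{equation}
These three expressions are the lengths per city of the periodic curves in Figure~\ref{fig}.

\begin{figure}[tbp]
\centering
\begin{tikzpicture}[scale=0.7]
\begin{scope}[shift={(0,1)}]
\foreach \x in {0,...,3} \foreach \y in {0,...,2}
  {\fill[gray!25] (\x,\y) rectangle ++(0.8,0.8);}
\draw[thick] (0,.8)--(.8,2)--(1,2)--(1.8,.8)--(2,.8)--(2.8,2)--(3,2)--(3.8,.8)--(4,.8);
\end{scope}
\begin{scope}[shift={(5.2,0)}]
\foreach \x in {0,...,5} \foreach \y in {0,...,4}
  {\fill[gray!25] (\x,\y) rectangle ++(0.8,0.8);}
\draw[thick] (1,2.8)--(.8,2)--(.8,1.8)--(1.8,.8)--(2,.8)--(3,1.8)--(3,2)--(2.8,2.8)--(2.8,3)--(3.8,4)--(4,4)--(5,3)--(5,2.8);
\end{scope}
\begin{scope}[shift={(12.4,1.5)}]
\foreach \x in {0,...,3} \foreach \y in {0,1}
  {\fill[gray!25] (\x,\y) rectangle ++(0.8,0.8);}
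\draw[thick] (0,.8)--(.8,1)--(1,1)--(1.8,.8)--(2,.8)--(2.8,1)--(3,1)--(3.8,.8)--(4,.8);
\end{scope}
\node at (1.9,-0.7) {$s\le s_-$};
\node at (8.1,-0.7) {$s_-\le s\le s_+$};
\node at (14.3,-0.7) {$s\ge s_+$};
\end{tikzpicture}
\caption{The patterns $\mathcal P_{\sB}$, $\mathcal P_{\sC}$ and $\mathcal P_{\sA}$, with the ranges in which they are optimal. All three are drawn with $s=0.2$.}
\label{fig}
\end{figure}

\begin{Theorem}\label{thm1}
Let $0\le s<1$. Every curve that meets $N$ of the squares $Q_z$ has length at least
\begin{equation}\label{det_low}
\lambda(s)N-5.
\end{equation}
For every $m\ge1$, there is a closed curve that meets all the squares of an $m\times m$ array and has length at most
\begin{equation}\label{det_up}
\lambda(s)m^2+Cm,
\end{equation}
where $C$ is an absolute constant.
\end{Theorem}
For example, the shortest curve that touches every closed cell of an $m\times m$ chessboard has length $\frac{\sqrt2}{3}m^2+O(m)$.

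\subsubsection*{Nodes in the cities}
Choose $N$ cities that are \emph{well-connected}, meaning that their labels form a connected subset of $\mathbb Z^2$. Let $N_\partial$ be the number of these labels that have a neighbour outside the set. Let $f$ be a fixed probability density on $S$ with
\begin{equation}\label{f_bd}
0<\epsilon_1\le f\le\epsilon_2<\infty.
\end{equation}
The nodes $X_1,\dots,X_n$ are independent, with density proportional to $f$ on the union of the chosen cities. A city is \emph{occupied} if it contains a node. Let $GTSP_n$ be the minimum length of a closed polygon whose vertices consist of exactly one node from each occupied city.

\begin{Theorem}\label{thm2}
There is a constant $C=C(\epsilon_1,\epsilon_2)$ such that, for all $n,r_n,s_n$ and every well-connected set of $N$ cities,
\begin{equation}\label{first}
\E\left|\frac{GTSP_n}{N\ell_n}-\lambda\Big(\frac{s_n}{\ell_n}\Big)\right|\le C\Big(\frac{N_\partial}{N}\Big)^{1/3}+C\Big(\frac Nn\Big)^{1/2}.
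\end{equation}
\end{Theorem}
A term that depends on the shape is needed, since for a single long row of occupied cities the ratio in (\ref{first}) is close to $2$.

The curves in Figure~\ref{fig} turn at corners of cities, where there are almost surely no nodes. The next result gives the resulting cost. Put
\[
\gamma_{\sA}=\frac{\sqrt{s(d-r)}}{d},\qquad
\gamma_{\sB}=\frac{\sqrt{(1+s)(D-r)}}{D},\qquad
\gamma_{\sC}=\sqrt{\frac{\sqrt2-1}{2}},
\]
and
\[
\kappa(s)=\begin{cases}
\frac23\gamma_{\sB},&0<s<s_-,\\
\frac14\gamma_{\sA}+\frac12\gamma_{\sC},&s_-<s<s_+,\\
\gamma_{\sA},&s_+<s<1.
\end{cases}
\]

\begin{Theorem}\label{thm3}
Suppose that all the cities in $S$ are chosen, that $f$ is continuous and satisfies (\ref{f_bd}), and that $s=s_n/\ell_n$ is a fixed number in $(0,1)\setminus\{s_-,s_+\}$. If
\begin{equation}\label{regime}
\frac nN\longrightarrow\infty\quad\text{and}\quad\frac n{N^2}\longrightarrow0,
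\end{equation}
then
\begin{equation}\label{second}
\frac{GTSP_n-\lambda(s)N\ell_n}{r_nN^{3/2}n^{-1/2}}\longrightarrow\sqrt{\frac\pi2}\,\kappa(s)\int_S\frac{dx}{\sqrt{f(x)}}\quad\text{in }L^1.
\end{equation}
\end{Theorem}
Both conditions in (\ref{regime}) follow from the hypotheses of Theorem~1 of Ganesan (2018).

The proof of (\ref{det_low}) starts from a known description of shortest paths through a sequence of polygons: they pass straight through, reflect off a side, or turn at a corner (see Dror et al (2003)). We then compare the length of each part of the path with the number of new cities that it brings within reach. This is a discrete form of the area counts in Dumitrescu and Mitchell (2003) and Zeng et al (2019). For $s<s_+$ one kind of segment is too short for this comparison. We compensate for it by a discharging argument, using the fact that the path gains nothing by returning to a city. The same argument shows that nearly optimal paths consist mostly of arcs of one pattern when $s\neq s_\pm$, and this gives the lower bound in (\ref{second}).

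Section~\ref{prelim} contains the patterns and the local length estimates. Theorems~\ref{thm1}, \ref{thm2} and~\ref{thm3} are proved in Sections~\ref{pf1}, \ref{pf2} and~\ref{pf3}, respectively.

\section{Preliminary estimates}\label{prelim}
From now on we use the rescaled coordinates, call every $Q_z$ a city, and assume that $0<s<1$ unless stated otherwise. A \emph{symmetry} is an isometry of the plane that permutes the cities.

\subsection*{Properties of $\lambda$}
Distinct cities are at distance at least $s$, so we measure lengths in excess of $s$ per city. Put
\[
\alpha=\lambda-s,\qquad e_{\sA}=d-s,\qquad e_{\sB}=D-2s,\qquad e_{\sC}=\sqrt2-2s.
\]
Thus $\lambda_{\sA}-s=e_{\sA}/2$, $\lambda_{\sB}-s=e_{\sB}/3$ and $\lambda_{\sC}-s=(e_{\sA}+2e_{\sC})/8$. Define
\[
\mu=3\alpha-e_{\sC}\ \text{ if }s<s_+,\qquad\mu=0\ \text{ if }s\ge s_+.
\]
The following properties hold.
\begin{itemize}
\item[$(a1)$] $0<\alpha<r^2/2$.
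\item[$(a2)$] $e_{\sA}-2\alpha\ge2\mu$, with strict inequality if and only if $s<s_-$.
\item[$(a3)$] $e_{\sB}\ge3\alpha$, with strict inequality if and only if $s>s_-$.
\item[$(a4)$] If $s_+\le s\le\frac12$, then $e_{\sC}\ge3\alpha$, with strict inequality if $s>s_+$.
\item[$(a5)$] If $s<s_+$, then $0<\mu\le s^2/\sqrt2$ and $\alpha>6\mu$.
\end{itemize}

\begin{proof}[Proof of $(a1)$--$(a5)$]
Let
\begin{align*}
\phi&=s+3d-2\sqrt2=8(\lambda_{\sA}-\lambda_{\sC})=3e_{\sA}-2e_{\sC},\\
\psi&=s+3d+6\sqrt2-8D=24(\lambda_{\sC}-\lambda_{\sB}).
\end{align*}
The function $\phi$ is strictly convex. Its zeros are the roots of $17s^2-(18-4\sqrt2)s+1$, namely $s_+<0.1$ and a number larger than $0.6$. On $[0,\frac12]$ we have $d\le1$ and $D\le2$, so
\[
\psi'=1-\frac{3(1-2s)}d-\frac{16s}D\le-2.
\]
Also $\psi(0)=3-2\sqrt2>0$, and at $s_+$ we have $\psi=8(\sqrt2-D)<0$. Hence $s_-$ and $s_+$ are well defined and $s_-<s_+$. Moreover, $\lambda=\min(\lambda_{\sA},\lambda_{\sB},\lambda_{\sC})$ on $(0,\frac12]$, with ties for the minimum only at $s_\pm$.

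It follows that $0<2\alpha\le e_{\sA}=r^2/(d+s)<r^2$ for all $s$, which is $(a1)$. We also get $(a3)$ for $s\le\frac12$, and for $s>\frac12$ we have $e_{\sB}>r>3r^2/2$. The difference of the two sides of $(a2)$ is $0$ for $s\ge s_+$ and $8(\lambda_{\sC}-\lambda)$ for $s<s_+$. In $(a4)$ the difference is $-\phi/2$.

Finally, $\mu=D-\sqrt2>0$ for $s\le s_-$, and $\mu=\phi/8>0$ for $s_-\le s<s_+$. In both cases $(a3)$ gives $\mu\le D-\sqrt2\le s^2/\sqrt2<0.01$, while $3\alpha>e_{\sC}>1.2$.
\end{proof}

\subsection*{Taut routes}
For integers $a$ and $b$, \emph{column} $a$ is the strip $[a,a+r]\times\mathbb R$ and \emph{row} $b$ is the strip $\mathbb R\times[b,b+r]$. The closed strips between consecutive columns or rows are \emph{streets}. A vertical and a horizontal street meet in an $s\times s$ square, whose vertices are corners of four cities. These four cities form the \emph{block} of each of the four corners.

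A \emph{route} is a polygonal path $P_0P_1\cdots P_M$, $M\geq1$, with $P_i\in Q_{z_i}$ and with $z_0,\dots,z_M$ distinct. We call the $P_i$ its \emph{marks}, the $Q_{z_i}$ its \emph{marked cities}, and the $M$ segments its \emph{steps}. Routes are parametrized, so a mark lies on a subarc if its parameter does. Let $u_i$ be the unit vector from $P_{i-1}$ to $P_i$, and put
\begin{equation}\label{w_def}
w_i=u_i-u_{i+1},\qquad0<i<M.
\end{equation}

A route is \emph{taut} if $P_0$ and $P_M$ are corners and it is shortest among the routes with the same endpoints and the same sequence of cities. Such a minimizer exists by compactness. The gradient of the length with respect to $P_i$ is $w_i$, so a taut route satisfies
\begin{equation}\label{kkt}
w_i\cdot P_i=\min_{x\in Q_{z_i}}w_i\cdot x.
\end{equation}
If $P_i$ is not a corner, then $w_i$ is zero or is an inward normal to a side containing $P_i$. So at such a mark the route either goes straight on or is reflected off that side \emph{from the outside}.

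Cut a taut route at all the marks that are corners, and call the parts \emph{pieces}. The \emph{excess} of a piece is its length minus $s$ times its number of steps. A piece is \emph{regular} if, up to a symmetry, it is one of the following straight segments. Otherwise it is \emph{irregular}.
\begin{center}
\begin{tabular}{l|l|l|c|c}
type & endpoints & intermediate marks & excess $e$ & $h$\\ \hline
bridge & $(r,r),\ (1,r)$ & none & $0$ & $0$\\
diagonal & $(r,r),\ (1,1)$ & none & $(\sqrt2-1)s$ & $0$\\
$\sA$ & $(0,r),\ (r,1)$ & none & $e_{\sA}$ & $2$\\
$\sB$ & $(0,r),\ (r,2)$ & one, in $Q_{(0,1)}$ & $e_{\sB}$ & $3$\\
$\sC$ & $(0,r),\ (1,1+r)$ & one, in $Q_{(0,1)}$ & $e_{\sC}$ & $3$
\end{tabular}
\end{center}
Here $h$ is the number of cities in the block of the last mark that are not in the block of the first mark. Type $\sC$ occurs only if $s<\frac12$. Each of these segments is reversed by some symmetry.

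For a piece of type $\sA$, $\sB$ or $\sC$, the following properties can be read from the table.
\begin{itemize}
\item[$(b1)$] Every city common to its initial and final blocks is marked on the piece.
\item[$(b2)$] Consecutive marks are in adjacent cities. Exactly the first two marks are in the initial block, and exactly the last two are in the final block.
\item[$(b3)$] The type, the first mark and the city of the second mark determine the segment and its marked cities.
\end{itemize}

\subsection*{Three periodic patterns}
The patterns $\mathcal P_{\sA}$ and $\mathcal P_{\sB}$ are obtained by repeating the following paths with period $(2,0)$:
\begin{align*}
\mathcal P_{\sA}:&\quad(0,r),\ (r,1),\ (1,1),\ (1+r,r),\ (2,r);\\
\mathcal P_{\sB}:&\quad(0,r),\ (r,2),\ (1,2),\ (1+r,r),\ (2,r).
\end{align*}
For $s<\frac12$, the pattern $\mathcal P_{\sC}$ repeats the following path with period $(4,0)$:
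\begin{align*}
&(1,2+r),\ (r,2),\ (r,1+r),\ (1+r,r),\ (2,r),\ (3,1+r),\ (3,2),\\
&(2+r,2+r),\ (2+r,3),\ (3+r,4),\ (4,4),\ (5,3),\ (5,2+r).
\end{align*}
In each pattern every second segment is a bridge. The types of the other segments repeat the words $\sA$, $\sB$ and $\sA\sC\sC$, respectively. We put a mark at every vertex, and an intermediate mark on every segment of type $\sB$ or $\sC$.

The pattern $\mathcal P_{\sA}$ marks the cities in rows $0,1$, and $\mathcal P_{\sB}$ marks those in rows $0,1,2$. One period of $\mathcal P_{\sC}$ marks the cities with labels
\begin{align*}
&(1,2),(0,2),(0,1),(1,1),(1,0),(2,0),(2,1),(3,1),\\
&(3,2),(2,2),(2,3),(3,3),(3,4),(4,4),(4,3),(5,3),
\end{align*}
which form a complete set of residues modulo $4\mathbb Z^2$. So with $q=2,3,4$, respectively, the translates of the pattern by the multiples of $(0,q)$ mark every city exactly once.

The three periods have $4$, $6$ and $16$ marks, and lengths $2s+2d$, $2s+2D$ and $6s+2d+4\sqrt2$. The lengths per mark are therefore $\lambda_{\sA}$, $\lambda_{\sB}$ and $\lambda_{\sC}$. We write $\mathcal P$ for the pattern selected by (\ref{lam}), making either choice at $s_\pm$.

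\subsection*{Length of irregular pieces}
Fix an irregular piece. All its steps have the same absolute slope $\theta$. Interchanging the coordinates for this piece if necessary, we assume that $\theta\le1$, and we put $\sigma=\sqrt{1+\theta^2}$. The horizontal direction changes only at a reflection off a vertical side. We call such a mark a \emph{bounce}; it is not a corner.

The boundary lines of the columns divide the piece into \emph{passes}, which run from one side of a column to the other, and \emph{crossings}, which run from one side of a vertical street to the other. Both are closed subarcs. Two passes are never consecutive, because reflections are from the outside. Two consecutive crossings meet at a bounce. We have the following properties.
\begin{itemize}
\item[$(c1)$] If one end of a crossing is a bounce and the other end is a mark, then the two are in the same row. Hence no three marks are joined by two consecutive crossings.
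\item[$(c2)$] The piece contains a pass.
\item[$(c3)$] The number $j$ of marks on a pass is at most $2$. If $j=2$, the marks are in consecutive rows and $\theta\ge s/r$.
\item[$(c4)$] The excess of the piece equals
\[
\sum_{\text{passes}}\big(\sigma r-(j-1)s\big)+\sum_{\text{crossings}}(\sigma-1)s.
\]
\end{itemize}

\begin{proof}[Proof of $(c1)$--$(c4)$]
The height changes by at most $s$ along a crossing. If its ends are marks in different rows, both must therefore be corners. Of three marks joined by two crossings, the first and the third would then be in the same city. This proves $(c1)$.

By $(c1)$, a piece without a pass is a single crossing between two corners. Their heights differ by less than $1$, so they are equal, or separated by one street, or separated by one row. The piece is then a bridge, a diagonal or of type $\sA$. This proves $(c2)$.

The height varies by at most $\theta r\le r$ on a pass. Consecutive rows are at distance $s$, and other pairs of rows are at distance at least $1+s$. This gives $(c3)$.

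Finally, list in order the passes, the bounces, and the endpoints of the piece that are not on a pass. These objects contain all the marks, and consecutive ones are separated by exactly one crossing. So the number of steps is the number of crossings plus $\sum(j-1)$, which gives $(c4)$.
\end{proof}

At each end of a pass, consider the maximal string of consecutive crossings that adjoins it. The string may be empty, and it lies in the vertical street on that side of the column. We define a number $t$ and a set $U$ of rows, according to three cases.
\begin{itemize}
\item \emph{Corner end.} The string leads to an endpoint of the piece. Then $t$ is its number of crossings, so $t\le2$ by $(c1)$. The set $U$ consists of the two rows of the block of that endpoint.
\item \emph{Bounce end.} The string leads to another pass and contains a bounce. By $(c1)$, all its bounces are in one row $b$. Then $t=1$ and $U=\{b\}$.
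\item \emph{Plain end.} The string is a single crossing that leads to another pass. Then $t=\frac12$ and $U=\emptyset$.
\end{itemize}
The \emph{frame} at this end is the set of the $2|U|$ cities in the rows $U$ that border the street. At a corner end it is the block of the corner. In every case it contains the cities of the bounces in the string.

Let $(t,U)$ and $(t',U')$ belong to the two ends of a pass, and let $T$ be the set of rows of its $j$ marks. Define
\begin{equation}\label{eh}
h=|U\cup T\cup U'|,\qquad e=\sigma r-(j-1)s+(t+t')(\sigma-1)s.
\end{equation}
Let $\Gamma$ be the pass extended by $t$ crossings at one end and $t'$ crossings at the other, where $\frac12$ means half a crossing. The arcs $\Gamma$ of different passes do not overlap. By $(c4)$, the sum of $e$ over the passes is therefore at most the excess of the piece.

\begin{Lemma}\label{pass_lem}
There is $c=c(s)>0$ such that every pass of an irregular piece satisfies
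\[
e-\alpha h\ge2\mu+c.
\]
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{pass_lem}]
In each case below we bound $e-\alpha h-2\mu$ from below by a positive number that depends only on $s$.

\medskip\noindent\underline{Case 1: $j=2$.} We claim that $U\subseteq T$. This is trivial at a plain end.

At a bounce end, and at a corner end with $t=2$, the pass is one crossing away from a bounce, say in row $b$. The whole pass is within vertical distance $\theta(s+r)\le1$ of that bounce. Thus $T$ consists of two consecutive rows among $b-1,b,b+1$, and so $b\in T$. At a bounce end this is the claim. At a corner end with $t=2$ it is impossible: the corner is in row $b$ and in the column of the pass, so its city would be marked twice.

At a corner end with $t\le1$, the rows outside $U$ are at vertical distance at least $1$ from the corner. A mark of the pass in such a row forces $t=1$ and $\theta=1$, with no reflection on the way. That mark must then be the far endpoint of the pass and a corner. Since $j=2$, the piece would be of type $\sC$. This proves the claim.

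The same argument gives $U'\subseteq T$, so $h=2$. If $t=t'=0$, the piece is a single step between corners in consecutive rows, and it is of type $\sA$. Hence $t+t'\ge\frac12$. By $(c3)$ we have $\sigma\ge d/r$, so
\[
e\ge e_{\sA}+\frac s2\Big(\frac dr-1\Big).
\]
Now apply $(a2)$.

\medskip\noindent\underline{Case 2: $j\le1$ and $h\le2$.} Here $e\ge r=e_{\sA}+(1-d)$, and $(a2)$ applies again.

\medskip
In the remaining cases $j\le1$ and $h\ge3$. The horizontal and vertical variations of $\Gamma$ are
\[
H=r+(t+t')s\le1+3s\quad\text{and}\quad V=\theta H.
\]
Let $b_0$ and $b_1$ be the lowest and the highest row in $U\cup T\cup U'$. The arc $\Gamma$ meets each row in $T$ and the row of each bounce end, and it contains the corner of each corner end. It therefore has a point of height at most $b_0+1$ and a point of height at least $b_1-s$. This gives
\begin{equation}\label{vert}
V\ge b_1-b_0-1-s.
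\end{equation}
If $\Gamma$ meets row $b_0$ or row $b_1$, the right side can be increased by $s$.

\medskip\noindent\underline{Case 3: $j\le1$, $h\ge3$ and $V\ge1+r$.} From $2-s\le V\le1+3s$ we get $s\ge\frac14$, so $\mu=0$. By (\ref{vert}), $h\le V+2+s\le3+4s$. Since $(3+4s)r\le3$ for $s\ge\frac14$, property $(a1)$ gives $\alpha h\le3r/2$. On the other hand,
\[
e\ge r+(\sigma-1)H=r+\frac{V^2}{(\sigma+1)H}\ge r+\frac{(1+r)^2}{3(4-3r)}>\frac{3r}2.
\]
The last inequality is equivalent to $11r^2-8r+2>0$, which always holds.

\medskip\noindent\underline{Case 4: $j\le1$, $h\ge3$ and $V<1+r$.} By (\ref{vert}) we have $b_1=b_0+2$, $h=3$ and $V\ge r$. Put
\begin{gather*}
e_1=\sqrt{1+r^2}-s,\qquad e_2=\sqrt{(1+s)^2+1}-2s,\\
e_3=\sqrt{(1+2s)^2+r^2}-2s.
\end{gather*}
We first show that $e\ge e_*:=\min(e_1,e_2,e_3)$.

Suppose that one end has two crossings, say $t=2$, and follow $\Gamma$ from that corner. By $(c1)$ it moves vertically into the row of the corner. It keeps this vertical direction up to the mark on the pass, or throughout if $j=0$. If $j=1$, that mark is in the column of the corner but in another city, so its height differs from that of the corner by at least $1$. Then $\theta(1+s)\ge1$ and
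\[
e\ge\sigma(1+s)-2s\ge e_2.
\]
If $j=0$ and also $t'=2$, then $\Gamma$ traverses the full height of the rows of both corners. These rows are different, because the corners are in the same column. This gives $V\ge2r+s=1+r$, which is excluded.

In all the other situations $\nu:=t+t'+j-1\le2$. By (\ref{eh}),
\[
e=\sqrt{\big(r+(\nu+1-j)s\big)^2+V^2}-\nu s,
\]
and the right side decreases in $\nu$ when $j$ and $V$ are fixed. If $j=0$, we get $e\ge e_3$. If $j=1$ and $\Gamma$ meets row $b_0$ or row $b_1$, then $V\ge1$ and $e\ge e_2$.

Finally, let $j=1$ and let $\Gamma$ meet neither of these rows. Then both ends are corner ends, so $\Gamma$ is the whole piece and $t,t'\in\{0,1\}$. The two corners lie on the lower and the upper boundary of the middle row. If $t=t'=1$, the piece has three marks, all in that row. It cannot be reflected off a horizontal side from the outside, so it is straight and of type $\sB$. Hence $\nu\le1$ and $e\ge e_1$. This proves that $e\ge e_*$.

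Each $e_i$ is strictly larger than $e_{\sB}$; for $e_1$ this is the triangle inequality. If $s\ge s_+$, we conclude by $(a3)$. If $s<s_+$, the bound $\sqrt{x^2+y^2}\ge(x+y)/\sqrt2$ and $(a5)$ give
\[
e_*-3\alpha-2\mu=e_*-e_{\sC}-3\mu\ge\Big(1-\frac1{\sqrt2}\Big)s-\frac{3s^2}{\sqrt2}>0,
\]
since $s<0.1$.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{pf1}
The following Lemma gives the lower bound for taut routes. Its second part is used in Section~\ref{pf3}.

\begin{Lemma}\label{main_lem}
A taut route with $M$ steps has length
\begin{equation}\label{taut_low}
L\ge\lambda M-2.
\end{equation}
If $s\ne s_\pm$, there is a constant $C(s)$ with the following property. Put $R=C(s)(L-\lambda M+3)$. Then all but at most $R$ marks lie on at most $R$ disjoint subarcs of the route, each of which, with its marked cities, is the image of an arc of $\mathcal P$ under a symmetry.
\end{Lemma}

We begin by counting cities. A \emph{unit} is a regular piece or a pass of an irregular piece, and in the second case we call the unit irregular. Every unit has numbers $e$ and $h$, given by the table or by (\ref{eh}), and
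\begin{equation}\label{sum_e}
L-sM\ge\sum_{\text{units}}e.
\end{equation}
The frames of a regular piece are the blocks of its endpoints. Number the units in order along the route. Consecutive units share a frame, so we can denote the frames of unit $i$ by $F_{i-1}$ and $F_i$. Let $E_i$ consist of the cities in $F_{i-1}\cup F_i$ and the cities marked on unit $i$. The city of any mark of a piece belongs to $E_i$ for some unit $i$ of that piece. Moreover,
\begin{equation}\label{tele}
|E_i\setminus F_{i-1}|=h+\tfrac12\big(|F_i|-|F_{i-1}|\big),
\end{equation}
where $h$ refers to unit $i$. For a regular piece this is immediate. For a pass, $E_i$ has $h$ cities in the column of the pass, and $|U|$ and $|U'|$ cities in the two neighbouring columns, which gives (\ref{tele}).

Form a list that starts with the four cities of $F_0$. Let each unit $i$ in turn add one \emph{entry} for each city of $E_i\setminus F_{i-1}$. The first and the last frame are blocks, so by (\ref{tele}) the list has $4+\sum h$ entries. All the $M+1$ marked cities appear in it.

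Call an entry \emph{bad} if its city is unmarked or appears more than once in the list. The number $n_{\rm bad}$ of bad entries is at most $2\big(4+\sum h-(M+1)\big)$. Together with (\ref{sum_e}), this gives
\begin{equation}\label{charge}
L-\lambda M\ge\sum_{\text{units}}(e-\alpha h)+\frac\alpha2\,n_{\rm bad}-3\alpha.
\end{equation}

By Lemma~\ref{pass_lem} and $(a2)$--$(a4)$, the only negative terms in the sum come from pieces of type $\sC$ when $s<s_+$, and these terms equal $-\mu$. To compensate for them we examine the neighbouring units.

A \emph{move} is a unit that is neither a bridge nor a diagonal. Two moves are \emph{neighbours} if they are consecutive in the sequence of moves. A diagonal \emph{adjoins} the last move before it and the first move after it. We have the following properties.
\begin{itemize}
\item[$(d1)$] Let $\mathfrak m,\mathfrak m'$ be consecutive regular moves. Suppose that there is no diagonal between them and that $\mathfrak m$ adds no bad entry. Then they are joined by exactly one bridge, and the last two marks of $\mathfrak m$ and the first two marks of $\mathfrak m'$ visit the cities of a block in cyclic order.
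\item[$(d2)$] Let $\mathfrak m_1,\mathfrak m_2,\mathfrak m_3$ be consecutive moves, where $\mathfrak m_2$ has type $\sC$ and each of the others has type $\sB$ or $\sC$. Then a diagonal adjoins $\mathfrak m_2$, or one of the three moves adds a bad entry.
\end{itemize}

\begin{proof}[Proof of $(d1)$--$(d2)$]
The marks from the end of $\mathfrak m$ to the start of $\mathfrak m'$ are corners with a common block $F$. We claim that every city of $F$ is marked on the stretch from the start of $\mathfrak m$ to the end of $\mathfrak m'$. By $(b1)$, this holds for a city that is also in the initial block of $\mathfrak m$ or in the final block of $\mathfrak m'$. Any other city of $F$ is added to the list by $\mathfrak m$, so it is marked and is listed only once. It therefore lies in no $E_i$ before $\mathfrak m$ or after $\mathfrak m'$, and the claim follows.

By $(b2)$, the marks of this stretch in $F$ are the corners just mentioned, the mark before them and the mark after them. So there are exactly two such corners, and they are joined by a bridge. Consecutive ones among the four marks are in adjacent cities. This proves $(d1)$.

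Suppose that $(d2)$ fails. After a symmetry, $\mathfrak m_2$ runs from $(0,r)$ to $(1,1+r)$. Its blocks have labels $\{-1,0\}\times\{0,1\}$ and $\{0,1\}\times\{1,2\}$. By $(d1)$, the cities from the intermediate mark of $\mathfrak m_1$ to that of $\mathfrak m_3$ are
\[
(-1,1),\ (-1,0),\ (0,0),\ (0,1),\ (1,1),\ (1,2),\ (0,2).
\]
The two blocks of a move of type $\sB$ or $\sC$ share only the city of its intermediate mark. So the initial block of $\mathfrak m_1$ is $\{-2,-1\}\times\{1,2\}$, and the final block of $\mathfrak m_3$ is $\{-1,0\}\times\{2,3\}$. Both contain $(-1,2)$, which is not in the initial block of $\mathfrak m_3$. Thus $\mathfrak m_3$ lists this city again, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{main_lem}]
Give each unit the charge $e-\alpha h$ and each bad entry the charge $\alpha/2$. Add $\mu$ to the charges of the first and the last move. Then let every move of type $\sC$ receive a payment of $\mu$ from each of the following:
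\begin{itemize}
\item each neighbour that is irregular or of type $\sA$;
\item each diagonal that adjoins it;
\item each bad entry added by the move itself or by one of its neighbours.
\end{itemize}
A unit pays at most $2\mu$, and a bad entry pays at most $3\mu$.

Irregular units keep a positive charge by Lemma~\ref{pass_lem}. So do diagonals and bad entries, since $(a1)$ and $(a5)$ give $(\sqrt2-1)s>2\mu$ and $\alpha/2>3\mu$. Bridges have charge zero. Moves of types $\sA$ and $\sB$ have nonnegative charge by $(a2)$ and $(a3)$. By $(d2)$, a move of type $\sC$ that is neither first nor last receives at least one payment. So all moves of type $\sC$ have nonnegative charge, by $(a4)$ and the definition of $\mu$.

Every final charge is thus either zero or at least some $c(s)>0$. Let $\Delta$ be the number of positive final charges. From (\ref{charge}),
\begin{equation}\label{defects}
L-\lambda M\ge c(s)\Delta-3\alpha-2\mu\ge c(s)\Delta-2,
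\end{equation}
which proves (\ref{taut_low}).

Now let $s\ne s_\pm$. Discard the first and the last move, and every move that a diagonal adjoins. Also discard every move that has positive charge or adds a bad entry, together with its neighbours. At most $3\Delta+2$ moves are discarded. The others form at most $3\Delta+1$ strings of consecutive regular moves with charge zero. Their types are as follows.
\begin{itemize}
\item If $s>s_+$, types $\sB$ and $\sC$ have positive charge, so only type $\sA$ remains.
\item If $s<s_-$, type $\sA$ has positive charge. Every payment then comes from an object with positive charge, so every move of type $\sC$ has been discarded. Only type $\sB$ remains.
\item If $s_-<s<s_+$, type $\sB$ has positive charge. A remaining move of type $\sA$ has paid $2\mu$, so both its neighbours have type $\sC$. A remaining move of type $\sC$ has received exactly one payment, so it has one neighbour of type $\sA$ and one of type $\sC$. Each string is therefore part of the periodic word $\sA\sC\sC\sA\sC\sC\cdots$.
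\end{itemize}
In each case the types along a string agree with those along an arc of $\mathcal P$. Map the first move of that arc to the first move of the string by a symmetry. The conclusion of $(d1)$ holds along the string, and by inspection it holds along $\mathcal P$. By $(b3)$ and induction, the image of the arc coincides with the string and its bridges.

Each discarded move, together with the stretches that separate it from its neighbours, contains a bounded number of marks, because their cities lie in its set $E_i$. So $O(\Delta+1)$ marks lie outside the strings. The bound on $\Delta$ in (\ref{defects}) completes the proof.
\end{proof}

\begin{proof}[Proof of (\ref{det_low}) in Theorem~\ref{thm1}]
We may assume that $N\ge2$. Choose a point of the curve in each of the $N$ cities, and join these points in the order in which they occur. This route has $N-1$ steps and is no longer than the curve. Moving its endpoints to the nearest corners of their cities adds at most $\sqrt2$ to its length. Now make it taut. By (\ref{taut_low}) and $\lambda\le1$, the curve has length at least
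\[
\lambda(N-1)-2-\sqrt2\ge\lambda N-5.
\]
If $s=0$, shrink the squares to side $1-s'$. Each chosen point has to move by at most $\sqrt2s'$, and we let $s'\to0$.
\end{proof}

\begin{proof}[Proof of (\ref{det_up}) in Theorem~\ref{thm1}]
Among the translates of $\mathcal P$ by multiples of $(0,q)$, there are $m/q+O(1)$ that mark a city of the array. From each of them keep an arc with $qm+O(1)$ marks that contains all its marks in the array. The total length of these arcs is $\lambda m^2+O(m)$. As in the usual strips method, join them alternately on the right and on the left, and close the curve. This adds $O(m)$. All the implied constants are absolute, and the construction is also valid for $s=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{pf2}
Put $G=GTSP_n/\ell_n$ and $k=n/N$, and let $N_0$ be the number of chosen cities that are not occupied. In this section constants depend only on $\epsilon_1$ and $\epsilon_2$.

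For a point $P$ of a chosen city $Q_z$, let $\rho(P)$ be the distance from $P$ to the nearest node in $Q_z$, with $\rho(P)=0$ if there is none. For $0<t\le\sqrt2$, the part of $Q_z$ within distance $tr$ of $P$ contains a copy of $Q_z$ scaled by $t/\sqrt2$. By (\ref{f_bd}), it is free of nodes with probability at most $\exp(-ckt^2)$, where $c=\epsilon_1/(2\epsilon_2)$. Consequently
\begin{equation}\label{near}
\E\rho(P)^2\le\frac Ck\quad\text{and}\quad\E N_0\le Ne^{-2ck}.
\end{equation}

\begin{proof}[Proof of (\ref{first})]
By (\ref{det_low}),
\begin{equation}\label{g_low}
G\ge\lambda N-N_0-5.
\end{equation}

For the upper bound, partition $\mathbb Z^2$ into $K\times K$ boxes. In each box whose cities are all chosen, take the closed curve of (\ref{det_up}). Every partly chosen box contains a label counted by $N_\partial$, so at most $K^2N_\partial$ chosen cities remain. Take one point in each of these.

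Since the cities are well-connected, the curves and points can be linked in a tree by at most $N/K^2+K^2N_\partial$ segments of length at most $3$. Traversing these segments twice gives a deterministic closed curve that contains a point $P_z$ of every chosen city. Make a detour from $P_z$ to the nearest node of $Q_z$ whenever this city is occupied, and then take shortcuts. We obtain
\begin{equation}\label{g_up}
G\le\lambda N+\frac{CN}K+CK^2N_\partial+2\sum_z\rho(P_z).
\end{equation}
Since $1\le N_\partial\le N$, taking $K=\lceil(N/N_\partial)^{1/3}\rceil$ and combining (\ref{near}), (\ref{g_low}) and (\ref{g_up}) proves (\ref{first}).
\end{proof}

\section{Proof of Theorem~\ref{thm3}}\label{pf3}
We keep the notation of Section~\ref{pf2}, and constants may now also depend on $s$. The two sides of (\ref{second}) are
\[
W_n=\frac{\sqrt k}{rN}(G-\lambda N)\quad\text{and}\quad\Theta=\sqrt{\frac\pi2}\,\kappa\int_Sf^{-1/2}.
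\]
We prove that
\begin{equation}\label{w_up}
\limsup_n\E W_n\le\Theta
\end{equation}
and that
\begin{equation}\label{w_low}
\Prob(W_n<\Theta-\delta)\longrightarrow0\quad\text{for every }\delta>0.
\end{equation}
These two statements suffice. Indeed, the negative part of $W_n$ tends to $0$ in mean by (\ref{near}) and (\ref{g_low}). So (\ref{w_low}) gives $\E(\Theta-W_n)^+\to0$, and then (\ref{w_up}) gives $\E|W_n-\Theta|\to0$.

We first compute the cost of replacing a corner by a node. Let $f_z$ be the value of $f$ at the centre of the city with label $z$. By (\ref{regime}), $N\to\infty$. By uniform continuity of $f$, the rescaled density of a node is $(f_z+o(1))/(Nr^2)$ on $Q_z$, uniformly in $z$, and
\begin{equation}\label{riemann}
\frac1N\sum_zf_z^{-1/2}\longrightarrow\int_Sf^{-1/2}.
\end{equation}
For $w=(a,b)\in\mathbb R^2$, put $\gamma(w)=\sqrt{|ab|}$ and
\[
Z(z,w)=\min_{X_i\in Q_z}w\cdot X_i-\min_{x\in Q_z}w\cdot x\ \ge0,
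\]
with $Z(z,w)=0$ if $Q_z$ contains no node.

Consider the vectors (\ref{w_def}) along $\mathcal P$. They vanish at the intermediate marks. At an endpoint of a move of type $\sA$, $\sB$ or $\sC$, the absolute values of the two coordinates are, in some order,
\[
\Big(1-\frac rd,\frac sd\Big),\qquad\Big(1-\frac rD,\frac{1+s}D\Big),\qquad\Big(1-\frac1{\sqrt2},\frac1{\sqrt2}\Big),
\]
respectively. The vector points into the city, so (\ref{kkt}) holds. The corresponding values of $\gamma(w)$ are $\gamma_{\sA}$, $\gamma_{\sB}$ and $\gamma_{\sC}$. Counting the marks in a period shows that $\kappa$ is the average of $\gamma(w)$ over the marks of $\mathcal P$.

For one of these finitely many nonzero vectors, or its image under the linear part of a symmetry, put
\[
\xi(z,w)=\frac{\sqrt{kf_z}}{r\gamma(w)}\,Z(z,w).
\]

\begin{Lemma}\label{ray_lem}
For any fixed number of distinct cities, the variables $\xi(z,w)$ converge jointly in law to independent variables with tail $e^{-t^2/2}$. Also $\E\xi(z,w)\to\sqrt{\pi/2}$. Both statements hold uniformly in the choice of the cities and the vectors.
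\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{ray_lem}]
Let $P$ be the corner at which $w\cdot x$ is least on $Q_z$. For small $\tau$, the set $\{x\in Q_z:w\cdot(x-P)\le\tau\}$ is a triangle of area $\tau^2/(2\gamma(w)^2)$. If the city is occupied, the event $\xi(z,w)>t$ therefore says that a triangle of probability $(1+o(1))t^2/(2n)$ contains no node. For distinct cities and levels $t_i$ these triangles are disjoint, so the probability that all are free of nodes is
\[
\Big(1-\frac{1+o(1)}{2n}\sum t_i^2\Big)^n\longrightarrow\prod e^{-t_i^2/2}.
\]
Each city is occupied with probability tending to $1$, which proves the first statement. Since $Z(z,w)\le2\rho(P)$, the second moments of the $\xi(z,w)$ are bounded by (\ref{near}). So the means converge as well.
\end{proof}

\begin{proof}[Proof of (\ref{w_up})]
Use the arcs from the proof of (\ref{det_up}), with $m=\sqrt N$. In each occupied city, replace the mark $P$ by a node $P+v$. If $w=0$, take the nearest node in that city. Otherwise take a node that attains $Z(z,w)$; then $|v|\le CZ(z,w)$, because both coordinates of $w$ are nonzero. In either case $\E|v|^2\le C/k$ by (\ref{near}). Leave the other marks in place.

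Every step has length at least $s$, and for $x\ne0$,
\[
|x+y|\le|x|+\frac{x\cdot y}{|x|}+\frac{|y|^2}{2|x|}.
\]
Sum this inequality over the steps, join the arcs, and skip the marks that were left in place. This gives
\[
G\le\lambda N+C\sqrt N+\sum Z(z,w)+C\sum|v|^2,
\]
where the sums run over the marks in the chosen cities.

By Lemma~\ref{ray_lem}, the continuity of $f$ and (\ref{riemann}), the first sum has mean $(\Theta+o(1))rN/\sqrt k$. The second has mean $O(N/k)$. Both $N/k$ and $\sqrt N$ are $o(N/\sqrt k)$ by (\ref{regime}), and (\ref{w_up}) follows.
\end{proof}

\begin{proof}[Proof of (\ref{w_low})]
With probability tending to $1$, at least two cities are occupied. Remove an edge from an optimal cycle, and move the two endpoints to the nearest corners of their cities. The result is a route $Y_0\cdots Y_M$ of length at most $G+2$, with $M=N-N_0-1$.

Let $P_0\cdots P_M$ be a taut route with the same cities $z_0,\dots,z_M$ and the same endpoints. Let $L$ be its length, and let $u_i$ and $w_i$ be its vectors. Summation by parts gives
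\[
G+2\ge\sum_{i=1}^Mu_i\cdot(Y_i-Y_{i-1})=L+\sum_{i=1}^{M-1}w_i\cdot(Y_i-P_i).
\]
By (\ref{kkt}) and (\ref{taut_low}), it follows that
\begin{equation}\label{dual}
G\ge\lambda N-N_0-5+\sum_{i=1}^{M-1}Z(z_i,w_i).
\end{equation}
The vectors $w_i$ depend on the nodes, so Lemma~\ref{ray_lem} does not apply to this sum directly. We compare it with sums along deterministic arcs.

Fix $0<\eta<1$ and a multiple $K$ of $48$. A \emph{patch} is the set of pairs $(z,w)$ belonging to $K$ consecutive marks of an image of $\mathcal P$ under a symmetry, where all $K$ cities are chosen. There are at most $CN$ patches, with $C$ independent of $K$. A patch consists of whole periods, so $\sum\gamma(w)=\kappa K$ on it. Call a patch \emph{cheap} if
\[
\sum Z(z,w)<(1-\eta)\sqrt{\frac\pi2}\,\frac{\kappa r}{\sqrt k}\sum f_z^{-1/2},
\]
where both sums run over the patch.

For fixed $K$, the numbers $f_z$ in a patch differ by $o(1)$. By Lemma~\ref{ray_lem} and the fourth moment bound for sums of independent variables, each patch is cheap with probability at most $C\eta^{-4}K^{-2}+o(1)$, uniformly over the patches. The number $N_{\rm ch}$ of cities that belong to some cheap patch therefore satisfies
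\begin{equation}\label{cheap}
\limsup_n\frac{\E N_{\rm ch}}N\le\frac C{\eta^4K}.
\end{equation}

We have $L\le G+2$ and $N_\partial\le4\sqrt N$. So Theorem~\ref{thm2} and (\ref{near}) show that $(L-\lambda M+3)/N\to0$ in probability. Divide the interior marks of the subarcs in Lemma~\ref{main_lem} into groups of $K$ consecutive marks, discarding the remainders. This gives disjoint patches, made of pairs $(z_i,w_i)$, and the fraction of the cities that they miss tends to $0$ in probability.

In (\ref{dual}), keep only the terms from those of these patches that are not cheap. Using (\ref{riemann}), (\ref{f_bd}) and (\ref{near}), we get
\[
W_n\ge(1-\eta)\Theta-\frac{CN_{\rm ch}}N-\zeta_n,
\]
where $\zeta_n\to0$ in probability and $C$ does not depend on $K$. Choose $\eta$ with $\eta\Theta<\delta/2$. By (\ref{cheap}) and Markov's inequality,
\[
\limsup_n\Prob(W_n<\Theta-\delta)\le\frac C{\delta\eta^4K}.
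\]
Letting $K\to\infty$ proves (\ref{w_low}), and with it Theorem~\ref{thm3}.
\end{proof}

\begin{thebibliography}{11}

\bibitem{arkh} A. Arkhipov and L. Mendo. (2023).
\newblock On the number of tiles visited by a line segment on a rectangular grid.
\newblock arXiv:2201.03975.

\bibitem{arkin} E. M. Arkin and R. Hassin. (1994).
\newblock Approximation algorithms for the geometric covering salesman problem.
\newblock {\em Discrete Applied Mathematics}, \textbf{55}, pp. 197--218.

\bibitem{bhh} J. Beardwood, J. H. Halton and J. M. Hammersley. (1959).
\newblock The shortest path through many points.
\newblock {\em Proceedings of the Cambridge Philosophical Society}, \textbf{55}, pp. 299--327.

\bibitem{bhat} B. Bhattacharya, A. \'Custi\'c, A. Rafiey, A. Rafiey and V. Sokol. (2015).
\newblock Approximation algorithms for generalized MST and TSP in grid clusters.
\newblock arXiv:1507.04438.

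\bibitem{carl} J. G. Carlsson, M. Behroozi, R. Devulapalli and X. Meng. (2016).
\newblock Household-level economies of scale in transportation.
\newblock {\em Operations Research}, \textbf{64}, pp. 1372--1387.

\bibitem{dong} Z. Dong and J. Cao. (2026).
\newblock New bounds for the Euclidean TSP constant.
\newblock arXiv:2610.02809.

\bibitem{dror} M. Dror, A. Efrat, A. Lubiw and J. S. B. Mitchell. (2003).
\newblock Touring a sequence of polygons.
\newblock {\em Proceedings of the 35th ACM Symposium on Theory of Computing}, pp. 473--482.

\bibitem{dumi} A. Dumitrescu and J. S. B. Mitchell. (2003).
\newblock Approximation algorithms for TSP with neighborhoods in the plane.
\newblock {\em Journal of Algorithms}, \textbf{48}, pp. 135--159.

\bibitem{gan} G. Ganesan. (2018).
\newblock Traveling salesman problem across dense cities.
\newblock arXiv:1801.02695.

\bibitem{zeng} L. Zeng, S. Chopra and K. Smilowitz. (2019).
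\newblock The covering path problem on a grid.
\newblock arXiv:1709.07485.

\bibitem{cover} {\em Asymptotic scaling of planar covering routes}. (2026).
\newblock Preprint, arXiv:2612.20384.

\end{thebibliography}

\end{document}
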